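# Averaged Policies Approach Robust Correlated Equilibria Only at a Polylogarithmic Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated equilibria are usually learned by averaging the policies of many episodes. Robust V-learning (Ma et al., 2023) applies this recipe to Markov games with model uncertainty. We determine how fast the recipe can work there. We consider policies that depend on shared randomness and the states visited, and learners whose $k$-th output gives weight $O(1/k)$ to a new policy. For horizon $H\ge2$, noisy rewards, and guarantees that are uniform over games and episodes, the best possible equilibrium gap is $(\log k)^{-2/(H-1)+o(1)}$. The lower bound applies even to centralized learners. It uses three states, $H$ players with two actions each, and specially designed convex uncertainty sets of arbitrarily small diameter. The upper bound is attained by the time-averaged play of a centralized learner, in all games of a fixed size with known uncertainty sets and state-visitation probabilities bounded below. We also show that the worst-case gap of robust V-learning itself does not vanish, even with two players, $R$-contamination sets and an exact critic. This refutes Theorem 13 of Ma et al.

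**Keywords:** robust Markov games, model uncertainty, robust correlated equilibrium, V-learning, lower bounds

## 1 Introduction

In a Markov game with model uncertainty, each player evaluates a policy under the least favorable transition kernel in a given set. Ma et al. (2023) introduced the robust correlated equilibrium (CE) for such games and proposed robust V-learning to find one.

Their guarantees depend on the diameter $D$ of the uncertainty sets. With $S$ states, horizon $H$ and an exact critic, their Theorem 12 bounds the equilibrium gap after $K$ episodes by $5DSH^2+\widetilde O(K^{-1/2})$. Their Theorem 13 removes the first term when $D<p_{\min}/H$, where $p_{\min}$ is the smallest state-visitation probability. They ask whether the condition on $D$ can be relaxed.

Like most algorithms for correlated equilibria, robust V-learning outputs an average over episodes. Without uncertainty this is harmless, because the gap is a convex function of the policy. With uncertainty it is not. A lottery over continuation policies can hedge against the worst kernel, and so can make a new deviation profitable. This work has **two goals**: (i) to find the best rate that any averaging learner can guarantee, and (ii) to decide whether robust V-learning has a vanishing worst-case gap.

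### 1.1 Our Contributions

Throughout, policies depend on shared randomness and past states, but do not react to past actions. This class contains all mixtures of Markov policies and the outputs of V-learning.

- **Lower bound.** Fix $H\ge2$ and any $D>0$. With noisy rewards, no averaging learner guarantees a gap $O((\log k)^{-\beta'})$ uniformly over games and episodes if $\beta'>2/(H-1)$ (Theorem 6 and Corollary 7). The hard games have three states, $H$ players, two actions each and $p_{\min}\ge1/(24H)$. Changing the actor, critic or bonus of robust V-learning therefore cannot restore a polynomial rate. The expected gap also obeys a polylogarithmic lower bound.

- **Matching upper bound.** Suppose the uncertainty sets are known and visitation probabilities are bounded below. Then the time-averaged play of a centralized learner has gap $O((\log\log k/\log k)^{2/(H-1)})$ for every diameter (Theorem 8). The constant depends on the size of the game.

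- **Failure of robust V-learning.** In a family of two-player, two-state games with $R$-contamination sets, the worst-case gap of robust V-learning is $\Omega(D)$ at arbitrarily late episodes (Theorem 9). Hence Theorem 13 of Ma et al. is false. For this algorithm, the bias in their Theorem 12 cannot be reduced to $o(D)$.

These are limits on averaging. They do not apply to a learner that discards its earlier policies and outputs a new Markov policy.

### 1.2 Related Work

**Averaging in games.** Time-averaged play with no swap regret approaches the set of CE at a polynomial rate (Hart and Mas-Colell, 2000; Blum and Mansour, 2007). V-learning extends this to Markov games (Jin et al., 2021). Slow convergence is known for particular dynamics and Nash equilibria. Examples are a $1/\log T$ random-iterate bound (Cai et al., 2025) and exponential and doubly exponential bounds in potential games (Anagnostides et al., 2026). Our lower bound covers all averaging learners and a correlated solution concept.

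**Robust Markov games.** For total-variation balls and a generative model, Shi et al. (2024) and Wang (2026) learn Markov robust equilibria with polynomial dependence on the accuracy. Farhat et al. (2026) bound the sum of the gaps of the policies played online. None of these results bounds the gap of a mixture over episodes. We know of no earlier lower bound for that quantity.

**Ideas we use.** That randomization hedges ambiguity goes back to Raiffa (1961). Mannor et al. (2009) show that nonconvex targets for time averages can be unattainable against an adversary, whereas our learner controls all players. Candogan et al. (2013) use the slow movement of empirical frequencies to confine them near one equilibrium. We multiply oscillations by composing zigzags, as in Telgarsky (2016). We also use the classical approximation of a convex function by $O(\eta^{-1/2})$ chords (Rote, 1992).

## 2 Preliminaries of Markov Games with Model Uncertainty

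A game has $m$ players, horizon $H$, a finite state space $\mathcal S$ of size $S$, and a finite joint action space $\mathcal A$. The mean rewards are $r_h^{(j)}(s,a)\in[0,1]$. Each $(h,s,a)$ has a nonempty compact set $\mathcal P_h(s,a)$ of next-state distributions, and an *admissible kernel* selects one element from each set. Put
$$\sigma_{h,s,a}(V)=\min_{P\in\mathcal P_h(s,a)}\langle P,V\rangle .$$
The *diameter* is the largest value of $\|P-P'\|_\infty$ with $P\in\mathcal P_h(s,a)$ and $P'\in\mathcal P_h(s,a')$.

A *rule* is a sequence $\omega=(\omega_h)_{h\le H}$ of maps $\omega_h:\mathcal S^h\to\mathcal A$. A *policy* $\pi$ is a distribution over rules. One rule is drawn at the start of an episode, and each player is told its own recommended action at each step. A Markov policy is the special case in which the joint action at each $(h,s)$ is drawn independently.

A *modification* $\phi$ of player $j$ replaces each of its recommendations by an action. It may randomize and may use the past states and actions. The robust value $\boldsymbol V^{(j)}_\pi(s)$ is the minimum, over admissible kernels, of player $j$'s expected total reward from initial state $s$. As in Ma et al., the kernel may depend on $\pi$ but not on the rule that is drawn.

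**Definition 1 (Gap).** Let
$$\operatorname{Gap}(\pi)=\max_{j,s}\,\sup_\phi\big[\boldsymbol V^{(j)}_{\phi\circ\pi}(s)-\boldsymbol V^{(j)}_\pi(s)\big].$$
A policy with gap zero is a *robust CE*.

For a fixed kernel and modification, the expected total reward is linear in $\pi$ and lies in $[0,H]$. Therefore
$$|\operatorname{Gap}(\pi)-\operatorname{Gap}(\pi')|\le2H\|\pi-\pi'\|_{\rm TV}.\tag{1}$$

A learner plays episodes under an admissible training kernel. It knows the uncertainty sets and observes all states, actions and rewards. The rewards are independent draws in $[0,1]$ with unknown means. A game is *$p$-exploratory* if every state has probability at least $p$ at every step, under every policy and admissible kernel.

**Definition 2 (Averaging learner).** Let $B\ge1$. A learner is *$B$-averaging* if its output after episode $k$ is
$$\hat\pi^k=(1-\lambda_k)\hat\pi^{k-1}+\lambda_k\rho^k,\qquad 0\le\lambda_k\le\min\{1,B/k\}.$$
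Here $\rho^k$ is any policy computed from the first $k$ episodes.

The time average of play is $1$-averaging. In that case $k\operatorname{Gap}(\hat\pi^k)$ is the regret, against the best fixed modification, of players who evaluate all $k$ episodes under one worst-case kernel. Robust V-learning is also $1$-averaging, since it outputs the uniform mixture of the policies that it certifies in the individual episodes.

## 3 Geometry of Robust Correlated Equilibria

### 3.1 Two Examples

The first example shows that the set of robust CE is not convex.

**Example 1 ($R$-contamination game).** Let $R\in(0,1/10]$ and $\Delta\in[0,1]$. There are two players, $H=3$, and the states and actions are $0$ and $1$. At step $h\in\{1,2\}$, if player $h$ plays $b$, the probability of moving to state $1$ lies in
$$\Big[\tfrac{1-R}2+\tfrac{Rb}2,\ \tfrac{1+R}2+\tfrac{Rb}2\Big].$$
Step 3 uses the set with $b=0$. These are $R$-contamination sets, and the diameter is $3R/2$. The rewards are deterministic:

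| | Step 1 | Step 2 | Step 3 |
|---|---|---|---|
| Player 1 | $Ra^{(1)}/16$ | $a^{(2)}$ in state 1; $3/4$ in state 0 | $0$ |
| Player 2 | $1-a^{(2)}$ | $R\Delta(1-a^{(2)})/4$ | $1$ in state 1; $1-\Delta$ in state 0 |

Start from state 1 and suppose that player 2 plays $0$ at step 1. Let $\xi_1$ be player 1's action at step 1. Let $\xi_2$ be player 2's action at step 2 on the state history $(1,1)$, and put $y_b=\mathbb E[\xi_2\mid\xi_1=b]-3/4$. Player 1's robust value is
$$\sum_b\Pr[\xi_1=b]\,f_b(y_b),\qquad f_b(y)=\frac34+\frac y2+\frac R2\Big(b\big(y+\tfrac18\big)-|y|\Big).\tag{2}$$
For $\Delta=0$, both $\xi_1=\xi_2=0$ and $\xi_1=\xi_2=1$ give exact robust CE. Mix them with weights $1/4$ and $3/4$. By (2), player 1 then gains $7R/64$ by always playing $1$.

The second example repeats this effect at infinitely many scales and at every step.

**Example 2 (Relay game).** Let $H\ge2$, $\gamma\in(0,1]$, $0<D\le1/(4H)$ and $|\Delta|\le1/2$. For $i\in\mathbb Z$ and $b\in\{0,1\}$, define
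$$z_i=\frac12+\frac{\operatorname{sgn}(i)}4\big(1-(|i|+1)^{-\gamma}\big),\qquad Z_b=\{0,\tfrac14,\tfrac34,1\}\cup\{z_i:i\equiv b \bmod 2\}.$$
Let $g_b$ be the function on $[0,1]$ that equals $G(x)=x-x^2/2$ on $Z_b$ and is affine on each gap of $Z_b$. It is concave, nondecreasing and $1$-Lipschitz, with values in $[0,1/2]$. The convex set
$$C_b=\{(u,u')\in[0,1]^2:\ ux+u'\ge g_b(x)\text{ for all }x\in[0,1]\}$$
contains $(0,1)$. Taking supporting lines gives $\min_{C_b}(ux+u')=g_b(x)$.

There are $H$ players with actions $0$ and $1$. The states are *live*, *win* and *dead*, and the initial state is uniform. Win and dead always lead to dead. Put $q=1-1/(2H)$. If the state at step $h$ is live and player $h$ plays $b$, the uncertainty set consists of the distributions with
$$P(\text{live})=q+\frac{Du}2,\qquad P(\text{win})=\frac1{4H}+\frac{Du'}2,\qquad(u,u')\in C_b.$$
The only rewards are the following.

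1. At each step $h\ne j$, player $j$ earns $1/2$, unless the state is live and it plays $1$. We call that action an *error*.
2. At step $j+1$, player $j<H$ earns a further *prize* of $1/2$ if the state is win, or if the state is live and player $j+1$ plays $1$.
3. At step $H$ in the live state, player $H$ playing $b$ earns a Bernoulli reward with mean $1/2+\Delta(b-1/2)$.

The diameter is at most $D$. Since $q^H\ge1/2$, the game is $1/(24H)$-exploratory.

### 3.2 Paths of Approximate Equilibria

In a relay game, let $\xi_h$ be the action recommended to player $h$ at step $h$ on the all-live history. Put $x_h(\pi)=\Pr[\xi_h=1]$ and
$$\beta=\frac{2+2\gamma}{H-1},\qquad\kappa=10^{-7}\,\frac{\gamma^2D}{H^2}.$$
The next result says that a path whose gap decays too quickly is trapped forever.

**Proposition 3.** *In a relay game, let $\pi(t)$, $0\le t\le T$, be $1$-Lipschitz in total variation, with $\operatorname{Gap}(\pi(t))\le\kappa(1+t)^{-\beta}$. If $x_H(\pi(0))\le1/2$, then $x_H(\pi(T))<3/4$. If $x_H(\pi(0))\ge1/2$, then $x_H(\pi(T))>1/4$.*

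For a converse that holds in every game, we use approximate dynamic programming. Let $\mathcal T_h(v)^{(j)}(s,a)=r_h^{(j)}(s,a)+\sigma_{h,s,a}(v^{(j)})$.

**Definition 4 (Certificate).** An *$\eta$-certificate* is a Markov policy $\pi$ together with tables $Q_h^{(j)}(s,a)$ such that:

1. each $\pi_h(\cdot|s)$ is an ordinary CE of the matrix game $Q_h(s,\cdot)$;
2. $\|Q_h-\mathcal T_h(v_{h+1})\|_\infty\le\eta$, where $v_h^{(j)}(s)=\sum_a\pi_h(a|s)Q_h^{(j)}(s,a)$ and $v_{H+1}=0$.

Backward induction produces a $0$-certificate in every game.

**Proposition 5.** *Let $\eta\in(0,1]$. The policy of an $\eta$-certificate has gap at most $2H\eta$. Any two $\eta$-certificates are joined by a continuous path of $\eta$-certificates that consists of at most $C\eta^{-(H-1)/2}$ arcs, on each of which every $\pi_h(a|s)$ is monotone. The constant $C$ depends only on $m,S,|\mathcal A|,H$.*

## 4 Convergence of Averaging Learners

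### 4.1 Lower and Upper Bounds

**Theorem 6.** *Fix the parameters $H,\gamma,D$ of Example 2, a training kernel, an integer $K_0\ge1$ and a $B$-averaging learner. In one of the two relay games with $\Delta=\pm1/(10\sqrt{K_0})$, the following holds with probability at least $2/5$. For every $K\ge K_0$, if*
$$\operatorname{Gap}(\hat\pi^k)\le\frac{\kappa}{(1+B\ln(k/K_0))^{\beta}}-\frac{2HB}k\qquad\text{for all }K_0<k\le K,\tag{3}$$
*then $\operatorname{Gap}(\hat\pi^K)\ge1/(80\sqrt{K_0})$.*

In words, the learner must either move away from equilibrium at a late time or stop improving. The theorem is informative even at moderate accuracy. For $\gamma=1$, the first term in (3) stays above $\kappa/16$ until episode $K_0\exp((2^{H-1}-1)/B)$, which is doubly exponential in $H$.

**Corollary 7.** *Fix $H\ge2$, $0<D\le1/(4H)$, $B\ge1$ and $C>0$. No $B$-averaging learner has any of the following guarantees in all relay games with these $H$ and $D$.*

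1. *For some $\beta'>2/(H-1)$: with probability greater than $3/5$, $\operatorname{Gap}(\hat\pi^k)\le C(\ln k)^{-\beta'}$ for all $k\ge2$.*
2. *For some $\beta'>1+4/(H-1)$: $\mathbb E\operatorname{Gap}(\hat\pi^k)\le C(\ln k)^{-\beta'}$ for all $k\ge2$.*
3. *For fixed $c,\alpha>0$ and a sufficiently large $K$ known to the learner: with probability greater than $3/5$, $\operatorname{Gap}(\hat\pi^k)\le C(\ln K)^ck^{-\alpha}$ for all $k\le K$.*

The exponent in item 1 is exact.

**Theorem 8.** *Fix $m,S,\mathcal A$, $H\ge2$, $p>0$ and $\delta\in(0,1)$. There are a constant $C$ and a centralized learner with the following property. In every $p$-exploratory game of this size, with probability at least $1-\delta$, the policies $\rho^1,\rho^2,\dots$ that it plays satisfy*
$$\operatorname{Gap}\Big(\frac1k\sum_{l\le k}\rho^l\Big)\le C\Big(\frac{\ln\ln k}{\ln k}\Big)^{2/(H-1)}\qquad\text{for all }k\ge3.$$

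Thus $\exp(\epsilon^{-(H-1)/2+o(1)})$ episodes suffice to bring the gap below $\epsilon$ and keep it there. For averaging learners, the exponent $(H-1)/2$ cannot be lowered.

**Technical novelty of Theorems 6 and 8.**

- An average moves a distance $O(\log k)$ in $k$ episodes. Its rate is therefore governed by the length of paths inside the set of $\epsilon$-equilibria.
- In the relay game, each sweep of $x_{h+1}$ forces about $\epsilon^{-1/(2+2\gamma)}$ sweeps of $x_h$. These factors multiply over the horizon.
- The points $z_i$ accumulate, so new oscillations are forced as the gap shrinks. A learner that converges too quickly can never correct an early guess of the sign of $\Delta$.
- Conversely, the robust Bellman operator along a rational curve is a difference of convex functions, whatever the uncertainty sets are. So each step costs at most a factor $O(\epsilon^{-1/2})$.

### 4.2 Robust V-Learning

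Theorem 6 uses noisy rewards and specially designed sets. Neither is needed against Algorithm 1 of Ma et al. We run that algorithm with the exact operator $\sigma$ and the parameters in their equations (21)–(23). We write $\hat\pi^k$ for its output after $k$ episodes.

**Theorem 9.** *There are absolute constants $M\in\mathbb N$ and $c_1>0$ with the following property. Fix $R\in(0,1/10]$ and $\delta\in(0,1)$. For every sufficiently large $K_0$ there is a $\Delta$ such that robust V-learning, tuned for $K=MK_0$ and $\delta$, satisfies in Example 1*
$$\max\{\operatorname{Gap}(\hat\pi^{K_0}),\operatorname{Gap}(\hat\pi^{K})\}\ge c_1R$$
*with probability at least $0.9$. Here the training states are independent fair coin flips.*

This training kernel is admissible and gives $p_{\min}=1/2$, so $D=3R/2<p_{\min}/H$. The algorithm depends on $K$ and $\delta$ only through $K/\delta$. Hence $\hat\pi^{K_0}$ is also the output of the run tuned for $(K_0,\delta/M)$. Theorem 13 of Ma et al. would bound both gaps by $\widetilde O(K_0^{-1/2})$ with probability $1-O(\delta)$, which is a contradiction.

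The error can be located. The last display in the proof of their Lemma 24 moves an average over episodes outside $\sigma$. Since $\sigma$ is concave, this does not give an upper bound. Their proof of Theorem 13 also bounds the gap of a mixture by the mean of the gaps, which Example 1 shows to be invalid.

## 5 Conclusion

Under arbitrarily small model uncertainty, the best uniform rate of averaging falls from polynomial to $(\log k)^{-2/(H-1)+o(1)}$. Robust V-learning has no vanishing uniform rate at all. We have not determined the optimal rate for a fixed number of players and a long horizon, for total-variation or KL balls, or for policies that react to past actions.

## Appendix A. Proof of Proposition 3

All values in this appendix are taken from the live initial state. For $h<H$, define
$$\Gamma_h(\pi)=\max_bg_b(x_{h+1})-\sum_b\Pr[\xi_h=b]\,g_b\big(\mathbb E[\xi_{h+1}\mid\xi_h=b]\big).$$

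**Lemma 10.** *For every policy, $\Gamma_h(\pi)\le72H^2\operatorname{Gap}(\pi)/D$.*

**Proof.** Let $\epsilon=\operatorname{Gap}(\pi)$. We first remove errors. Let $\phi$ make player $j$ play $0$ at all steps other than $j$. Given an admissible kernel $\mathbb P$, let $\mathbb P'$ be the kernel that treats player $j$'s action at those steps as $0$. It is admissible, because the uncertainty sets at those steps do not depend on that action. The rule and the states have the same joint law under $(\phi\circ\pi,\mathbb P)$ as under $(\pi,\mathbb P')$.

Let $e_j$ be the probability that the rule prescribes an error for player $j$ on the all-live history. Given any rule, that history has probability at least $1/2$, and an error costs $1/2$. Hence $\boldsymbol V^{(j)}_{\phi\circ\pi}\ge\boldsymbol V^{(j)}_\pi+e_j/4$, so $e_j\le4\epsilon$.

Let $\pi^0$ be $\pi$ with all these errors corrected. It has the same law of $(\xi_1,\dots,\xi_H)$, and $\|\pi-\pi^0\|_{\rm TV}\le4H\epsilon$. By (1), $\operatorname{Gap}(\pi^0)\le9H^2\epsilon$.

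Under $\pi^0$, the only part of player $h$'s reward that varies is the prize. Write $P_t(\cdot|b)$ for the kernel at step $t$ in the live state when player $t$ plays $b$ and the others play $0$. The expected prize is
$$\frac12\,\mathbb E\Big[\prod_{t<h}P_t(\text{live}|\xi_t)\cdot\big(P_h(\text{live}|\xi_h)\,\xi_{h+1}+P_h(\text{win}|\xi_h)\big)\Big].$$
All factors are nonnegative, and both sets $C_b$ contain a point with $u=0$. So a minimizing kernel has $P_t(\text{live}|b)=q$ for $t<h$. Minimizing at step $h$ separately for each $b$ gives
$$\frac{q^{h-1}}2\Big(qx_{h+1}+\frac1{4H}+\frac D2\sum_b\Pr[\xi_h=b]\,g_b\big(\mathbb E[\xi_{h+1}\mid\xi_h=b]\big)\Big).$$
If player $h$ always plays $b$ at step $h$, the sum is replaced by $g_b(x_{h+1})$. Thus $q^{h-1}D\Gamma_h/4\le9H^2\epsilon$. Since $q^{h-1}\ge1/2$, the lemma follows. ∎

For $L\ge1$, put $d_L=\frac\gamma4(L+2)^{-1-\gamma}$.

**Lemma 11.** *Suppose that $|i|\le L$, $x_{h+1}=z_i$ and $\Gamma_h\le d_L^2/8$. Then $x_h\le1/4$ if $i$ is even, and $x_h\ge3/4$ if $i$ is odd.*

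**Proof.** Let $b\equiv i\bmod2$. The points of $Z_{1-b}$ adjacent to $z_i$ are $z_{i\pm1}$. By the mean value theorem, both are at distance at least $d_L$ from $z_i$.

Let $G_i$ be the tangent to $G$ at $z_i$, so that $G_i(x)-G(x)=(x-z_i)^2/2$. Then $g_b\le G_i$, with equality at $z_i$. Also $g_{1-b}\le G_i-d_L^2/2$ on $Z_{1-b}$, and hence on $[0,1]$ by interpolation. Since $G_i$ is affine,
$$\Gamma_h\ge g_b(z_i)-G_i(z_i)+\Pr[\xi_h\ne b]\,\frac{d_L^2}2=\Pr[\xi_h\ne b]\,\frac{d_L^2}2 .$$
So $\Pr[\xi_h\ne b]\le1/4$. ∎

Call a time interval an *$h$-crossing* if $x_h\le1/4$ at one end and $x_h\ge3/4$ at the other.

**Lemma 12.** *Along a $1$-Lipschitz path, an $h$-crossing on which every $\Gamma_l$ is at most $d_L^2/8$ has length at least $\frac12(2L)^{h-1}$.*

**Proof.** The case $h=1$ follows from the Lipschitz condition. During an $(h+1)$-crossing, $x_{h+1}$ first hits $z_{-L},\dots,z_L$ in this order or its reverse. By Lemma 11, the $2L$ intervals between consecutive hitting times are $h$-crossings. The claim follows by induction. ∎

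**Proof of Proposition 3.** Let $n=H-1$, and suppose that $x_H(\pi(0))\le1/2$ and $x_H(\pi(T))\ge3/4$. For $i\ge0$, let $t_i\le T$ be the first time at which $x_H=z_i$. We show by induction that $t_i\ge i^n/2$, which is impossible for large $i$.

The case $i=0$ is trivial. Suppose that $t_i\ge i^n/2$. For $t\ge t_i$ we have $i+3\le(2t)^{1/n}+3\le5(1+t)^{1/n}$. By Lemma 10, for every $l$,
$$\frac{d_{i+1}^2}8=\frac{\gamma^2}{128}(i+3)^{-2-2\gamma}\ge\frac{\gamma^2}{80000}(1+t)^{-\beta}\ge\frac{72H^2\kappa}D(1+t)^{-\beta}\ge\Gamma_l(\pi(t)).$$
By Lemma 11, $[t_i,t_{i+1}]$ is an $n$-crossing. Lemma 12 with $L=i+1$ and the inequality $2^{n-1}\ge n$ give
$$t_{i+1}\ge\tfrac12\big(i^n+n(i+1)^{n-1}\big)\ge\tfrac12(i+1)^n.$$
The second assertion is proved in the same way, using the points $z_{-i}$. ∎

## Appendix B. Proof of Theorem 6 and Corollary 7

**Proof of Theorem 6.** The two games differ only in player $H$'s Bernoulli reward. Each episode contributes at most
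$$|\Delta|\ln\frac{1+|\Delta|}{1-|\Delta|}\le4\Delta^2$$
to the KL divergence between the laws of the observations. By Pinsker's inequality, the laws of $\hat\pi^{K_0}$ in the two games are within $\sqrt{0.02}<1/5$ in total variation. So
$$\Pr_{\Delta>0}\big[x_H(\hat\pi^{K_0})\le\tfrac12\big]+\Pr_{\Delta<0}\big[x_H(\hat\pi^{K_0})\ge\tfrac12\big]\ge\tfrac45 .$$
Suppose that the first term is at least $2/5$, and work on its event. The other case is symmetric.

Join the outputs $\hat\pi^{K_0},\dots,\hat\pi^K$ by the segments $(1-u)\hat\pi^{k-1}+u\rho^k$, $0\le u\le\lambda_k$. This gives a $1$-Lipschitz path. The segment ending at $\hat\pi^k$ is traversed by time $B\ln(k/K_0)$, and it stays within $B/k$ of $\hat\pi^k$. By (1) and (3), Proposition 3 applies, so $x_H(\hat\pi^K)<3/4$. For $K=K_0$ this is immediate.

If player $H$ always plays $1$ at step $H$, then under every kernel it gains at least $\Delta(1-x_H)/2\ge\Delta/8$. Hence $\operatorname{Gap}(\hat\pi^K)\ge1/(80\sqrt{K_0})$. ∎

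**Proof of Corollary 7.** Fix $\gamma$. For all large $K_0$, the right side of (3) is at least $c_2(\ln k)^{-\beta}$ for every $k>K_0$, where $c_2>0$ does not depend on $K_0$.

*Item 1.* Choose $\gamma$ so that $\beta<\beta'$. For large $K_0$, the guarantee implies (3) for every $K$. With positive probability, both the guarantee and the event of Theorem 6 hold. The gap then tends to zero and also stays above $1/(80\sqrt{K_0})$, a contradiction.

*Item 2.* Choose $\gamma$ so that $1+2\beta<\beta'$, and put
$$Y=\sum_{l>K_0}\operatorname{Gap}(\hat\pi^l)\,\frac{(\ln l)^{2\beta}}l .$$
The guarantee gives $\mathbb EY\to0$ as $K_0\to\infty$, uniformly in $\Delta$.

Suppose that the gap exceeds $c_2(\ln k)^{-\beta}$ at some $k>K_0$, and let $c_3=c_2/(4HB)$. By (1), the gap exceeds half of this value for all $l$ with $k\le l\le k+c_3k(\ln k)^{-\beta}$. For large $K_0$ this forces $Y\ge c_2c_3/4$. By Markov's inequality, (3) therefore holds for all $K$ with probability $1-o(1)$. For a large fixed $K_0$, Theorem 6 then keeps the expected gap bounded away from zero, a contradiction.

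*Item 3.* We may assume that $\alpha\le1$. Take $K_0=\lceil K^\alpha\rceil$. For large $K$, the guarantee implies (3) and also $\operatorname{Gap}(\hat\pi^K)<1/(80\sqrt{K_0})$. This contradicts Theorem 6. ∎

## Appendix C. Proof of Proposition 5

In this appendix, implicit constants depend only on $m,S,|\mathcal A|,H$. All values $v_h$ are bounded by $2H$ in absolute value.

We first bound the gap. By backward induction, obeying $\pi$ gives player $j$ at least $v_1^{(j)}-H\eta$ under every admissible kernel. Now take the kernel that attains each $\sigma_{h,s,a}(v^{(j)}_{h+1})$. The recommendation at step $h$ is independent of the past given the state, and is a CE of $Q_h(s,\cdot)$. So backward induction shows that every modification earns at most $v_1^{(j)}+H\eta$ under this kernel. The gap is thus at most $2H\eta$.

For a table $Q$, let $\operatorname{CE}(Q)$ be the product over states of the CE polytopes of the games $Q(s,\cdot)$.

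**Lemma 13.** *Let $Q(u)$ be affine in $u\in[0,1]$, and let $\mu^i\in\operatorname{CE}(Q(i))$ for $i=0,1$. There is a path from $(0,\mu^0)$ to $(1,\mu^1)$ in $\{(u,\mu):\mu\in\operatorname{CE}(Q(u))\}$ along which $u$ is nondecreasing. It consists of $O(1)$ rational arcs of degree $O(1)$ with monotone coordinates.*

**Proof.** The polytope $\operatorname{CE}(Q(u))$ is nonempty. It is defined by $O(1)$ constraints whose coefficients are affine in $u$, and each vertex solves a nonsingular square subsystem. By Cramer's rule, the solution of a subsystem is rational in $u$. Its existence and feasibility depend on the signs of $O(1)$ polynomials of degree $O(1)$.

Cut $[0,1]$ at the roots of those polynomials that are not identically zero. On each open interval, one subsystem gives a feasible solution throughout. This solution is bounded, so it extends continuously and feasibly to the endpoints. At each cut point, and at $0$ and $1$, join the adjacent solutions by a segment in the convex set $\operatorname{CE}(Q(u))$. Finally, cut the arcs at the zeros of the nonzero coordinate derivatives. ∎

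**Lemma 14.** *Let $v$ be a rational arc of value tables, of degree $O(1)$ and bounded by $2H$. It can be cut into $O(\eta^{-1/2})$ subarcs such that, on each subarc and in a suitable parametrization, $\mathcal T_h(v)$ is within $\eta$ of its affine interpolant.*

**Proof.** Assume that $v$ is not constant, and denote its scalar coordinates by $v_i$. Cut at the zeros of those functions among
$$v_i',\qquad v_i'\pm v_l',\qquad v_i''v_l'-v_i'v_l''$$
that are not identically zero. On each of the $O(1)$ pieces, one coordinate $u=v_l$ has the largest derivative in absolute value and is strictly monotone. As a function of $u$, every coordinate is then $1$-Lipschitz and either convex or concave.

Let $F(u)$ be the sum of the convex coordinates of $v^{(j)}(u)$. For every probability vector $P$, the function $\langle P,v^{(j)}(u)\rangle-F(u)$ is concave. Indeed, each convex coordinate has a nonpositive coefficient, and each remaining coordinate has a nonnegative one. The minimum over $P\in\mathcal P_h(s,a)$ is concave as well. So each entry of $\mathcal T_h(v(u))$ is the sum of a convex and a concave function, both $O(1)$-Lipschitz.

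Cut the range of $u$ into $O(\eta^{-1/2})$ intervals of length at most $\sqrt{\eta/2}$, inside which the slope of each of these functions varies by at most $\sqrt{\eta/2}$. Each function is then within $\eta/2$ of its chord. ∎

We now build the path by backward induction on $h$. The claim is that the parts of the two certificates at steps $h,\dots,H$ can be joined by $O(\eta^{-(H-h)/2})$ arcs with three properties:

- the conditions of Definition 4 hold at these steps;
- the policy coordinates are monotone on each arc;
- $v_h$ is rational of degree $O(1)$ on each arc.

For $h=H$, interpolate $Q_H$ affinely and apply Lemma 13.

Given the path for $h+1$, apply Lemma 14 to $v_{h+1}$ on each arc, and let $Q_h$ be the resulting affine interpolants. They agree at the junctions, where they equal $\mathcal T_h(v_{h+1})$. At each end of the path, add one arc on which the later steps are fixed and $Q_h$ moves affinely to its prescribed end value. The condition $\|Q_h-\mathcal T_h(v_{h+1})\|_\infty\le\eta$ now holds throughout.

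Choose an element of $\operatorname{CE}(Q_h)$ at each junction, using the prescribed policies at the two ends, and apply Lemma 13 between junctions. Since $u$ never decreases, the later policy coordinates remain monotone. On each new arc, $v_h$ is rational of degree $O(1)$, because $\pi_h$ and $Q_h$ are. The number of arcs has grown by a factor $O(\eta^{-1/2})$. The case $h=1$ proves the proposition. ∎

## Appendix D. Proof of Theorem 8

Put $N=|\mathcal A|$, $k_n=2^{2^n}$ and
$$\eta_n=(M'n2^{-n})^{2/(H-1)},$$
where $M'\ge1$ is chosen below. We use only $n\ge n_0$, with $n_0$ large enough that $5\eta_n\le1$ and $\eta_n\le\eta_{n-1}\le4\eta_n$. To *smooth* a Markov policy at level $\eta$ is to replace each $\pi_h(a|s)$ by $(1-\eta)\pi_h(a|s)+\eta/N$.

**Following a path by averaging.** Define the *log-length* of a path of positive Markov policies as the sum over $(h,s,a)$ of the total variations of $\ln\pi_h(a|s)$. Suppose that $\nu_{k-1}$ and $\nu_k$ are joined by a path of log-length at most $\ln(k/(k-1))$. Then $k\nu_k(\omega)\ge(k-1)\nu_{k-1}(\omega)$ for every rule $\omega$. So
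$$\rho^k=k\nu_k-(k-1)\nu_{k-1}$$
is a mixture of deterministic Markov policies. Playing it moves the time average from $\nu_{k-1}$ to $\nu_k$. Hence the average can follow any path of log-length at most $2^n\ln2$ between episodes $k_n$ and $k_{n+1}$.

An arc with monotone coordinates in $[\eta_n/N,1]$ has log-length at most $SHN\ln(N/\eta_n)=O(n)$, uniformly in $M'$.

**The learner.** Play uniformly until episode $k_{n_0}$. After episode $k_n$, compute the empirical mean rewards $\hat r_n$ and a $0$-certificate $c_n$ for them. By episode $k_{n+1}$, move the average to the policy of $c_n$ smoothed at level $\eta_n$, as follows.

For $n=n_0$, follow a segment from the uniform policy. For $n>n_0$, test whether $\|\hat r_n-\hat r_{n-1}\|_\infty\le5\eta_n$. If the test fails, play uniformly forever. If it passes, $c_{n-1}$ is a $5\eta_n$-certificate for $\hat r_n$. First lower the smoothing level from $\eta_{n-1}$ to $\eta_n$. Then follow the smoothed version of the path from $c_{n-1}$ to $c_n$ given by Proposition 5. The total log-length is
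$$O\big(n\,\eta_n^{-(H-1)/2}\big)=O(2^n/M'),$$
which is at most $2^n\ln2$ for a large enough constant $M'$.

**Estimation.** At episode $k_n$, the average gives every joint action probability at least $\eta_n/N$ at every $(h,s)$. Every deterministic Markov policy reaches $(h,s)$ with probability at least $p$. So the conditional probabilities of visiting a given $(h,s,a)$ in the first $k_n$ episodes sum to at least $pk_n\eta_n/N$.

By Azuma's inequality, each triple is visited at least $\sqrt{k_n}$ times, except with probability $\exp(-\Omega(k_n\eta_n^2))$. By Hoeffding's inequality and a union bound over sample sizes, $\|\hat r_n-r\|_\infty\le\eta_n$, except with a further probability $O(k_n\exp(-2\sqrt{k_n}\,\eta_n^2))$. For large $n_0$, these probabilities sum over $n\ge n_0$ to at most $\delta$.

Outside these events, every test passes. For $n>n_0$ and $k_n\le k\le k_{n+1}$, the average is then within $4SH\eta_n$ in total variation of the policy of a $6\eta_n$-certificate of the true game. Its gap is $O(\eta_n)$ by (1) and Proposition 5. Since $\ln k=\Theta(2^n)$, this is the stated bound. The constant $C$ absorbs the episodes before $k_{n_0+1}$. ∎

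## Appendix E. Proof of Theorem 9

**The algorithm.** Put $\alpha_t=4/(t+3)$ and $\alpha_t^i=\alpha_i\prod_{l=i+1}^t(1-\alpha_l)$. Let $N_{k,h}(s)$ count the visits to $(h,s)$ before episode $k$. On the $t$-th visit to $(h,s)$, each player does two things:

- it updates a table with step size $\alpha_t$ toward $r+\sigma(V_{k,h+1})+\Lambda/\sqrt t$, where $\Lambda=\Theta(\sqrt{\ln(48K/\delta)})$;
- it gives the loss $1-(r+\sigma(V_{k,h+1}))/3$ to a bandit routine attached to $(h,s)$.

The value $V_{k,h}$ is this table truncated at $4-h$, and it starts at $4-h$.

The output $\hat\pi^{K'}$ first draws $k$ uniformly from $\{1,\dots,K'\}$. At each step it sets $t=N_{k,h}(s_h)$ and draws $i\le t$ with probability $\alpha_t^i$. It then resets $k$ to the episode of the $i$-th visit and plays the strategies used in that episode. Any convention may be used when $t=0$.

We use three facts.

1. The weights $\alpha_t^i$ sum to one and increase with $i$. Hence $\sum_{i\le\zeta t}\alpha_t^i\le\zeta$ for every $\zeta>0$.
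2. We have $t^{-1/2}\le\sum_i\alpha_t^i\,i^{-1/2}\le2t^{-1/2}$ (Jin et al., 2018, Lemma 4.1).
3. For losses $\ell_i$, the bandit strategies $\theta_i$ and any arm $b$ satisfy $\sum_i\alpha_t^i(\langle\theta_i,\ell_i\rangle-\ell_i(b))=O(\sqrt{\ln(2/\delta')/t})$ with probability at least $1-\delta'$, for every $\delta'$ (Jin et al., 2021; quoted as Lemma 17 by Ma et al.). Integrating, the expectation of this regret is at most $C_0/\sqrt t$ for an absolute constant $C_0$.

**Step 1: a late switch forces a gap.** Use the notation of Example 1, with $x=\mathbb E\xi_2$, $y=x-3/4$ and $\mu=\Pr[\xi_1=0]$. Suppose first that player 2 plays $0$ at step 1. By (2), player 1's gain from always playing $b$ is
$$\frac R2\Big(b(y+\tfrac18)-|y|-(1-\mu)(y_1+\tfrac18)+\mu|y_0|+(1-\mu)|y_1|\Big).$$
If $x\ge3/4$, the choice $b=1$ gains at least $R\mu/16$.

If $x\le1/2$, take $b=0$. We have $\mu|y_0|+(1-\mu)|y_1|\ge|y|$ and
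$$-(1-\mu)(y_1+\tfrac18)=-(y+\tfrac18)+\mu(y_0+\tfrac18)\ge\tfrac18-\tfrac58\mu .$$
So the gain is at least $R(1-5\mu)/16$.

For a general policy, the first argument in Lemma 10 shows that player 2 plays $1$ at step 1 with probability at most the gap. By (1), correcting this multiplies the gap by at most $7$. Therefore
$$x\ge\tfrac34\ \Rightarrow\ \operatorname{Gap}\ge\frac{R\mu}{112},\qquad x\le\tfrac12\ \Rightarrow\ \operatorname{Gap}\ge\frac{R(1-5\mu)}{112}.$$

Now suppose that
$$x(\hat\pi^{K_0})\le\tfrac12\quad\text{and}\quad x(\hat\pi^K)\ge\tfrac34.\tag{4}$$
If $\mu(\hat\pi^{K_0})\le1/10$, then $\operatorname{Gap}(\hat\pi^{K_0})\ge R/224$. Otherwise $\mu(\hat\pi^K)\ge1/(10M)$, because $\hat\pi^K$ gives weight $1/M$ to $\hat\pi^{K_0}$. Then $\operatorname{Gap}(\hat\pi^K)\ge R/(1120M)$. It remains to prove that (4) has probability at least $0.9$.

**Step 2: the bonus delays the switch.** Take $\Delta=\Lambda/\sqrt{K_0}$, which is at most $1$ for large $K_0$. Put $\tau=R\Delta/12$. Then $\tau\sqrt{K_0}\to\infty$ as $K_0\to\infty$.

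The training states are independent of the actions, so we condition on all of them. With probability $1-o(1)$, we have $N_{k,h}(s)\ge k/3$ for all $k\ge\sqrt{K_0}$ and all $h,s$. Assume this from now on.

Player 2's last tables are $V_{k,3}(1)=1$ and $V_{k,3}(0)=1-u_k$. Here
$$u_k=\Big(\Delta-\Lambda\sum_i\alpha_n^i\,i^{-1/2}\Big)^+,\qquad n=N_{k,3}(0),$$
and $u_k=0$ if $n=0$. By fact 2, $u_k=0$ for $k\le K_0$. Also $u_k\ge3\Delta/4$ for $k>200K_0$, since then $n\ge64K_0$.

Player 2's bandit at step 2 in state 1 thus faces a fixed sequence of losses. In episode $k$, the loss of arm $0$ minus that of arm $1$ is $\frac R6(u_k-\Delta/2)$. This difference always lies in $[-\tau,\tau]$. It equals $-\tau$ for $k\le K_0$ and is at least $\tau/2$ for $k>200K_0$.

Put $Y_t=\sum_i\alpha_t^i\theta_i(1)$ for this bandit. If the first $t$ visits occur by episode $K_0$, fact 3 with arm $0$ gives
$$\mathbb EY_t\le\frac{C_0}{\tau\sqrt t}.\tag{5}$$
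For any $t$, the visits with $i\le200K_0$ have total weight at most $200K_0/t$, and all other visits occur after episode $200K_0$. The regret against arm $1$ is therefore at least $\frac\tau2(1-Y_t)-\frac{3\tau}2\cdot\frac{200K_0}t$. Fact 3 gives
$$\mathbb E[1-Y_t]\le\frac{600K_0}t+\frac{2C_0}{\tau\sqrt t}.\tag{6}$$

**Step 3: the output.** For $K'\in\{K_0,K\}$, the number $x(\hat\pi^{K'})$ is the mean of $Y_t$ over the count $t$ that the output uses at step 2. The law of $t$ depends only on the training states.

Let $\zeta=1/200$. By fact 1, with probability at least $1-2\zeta$ the output draws $k>\zeta K'$ and then $i>\zeta N_{k,1}(1)$. The episode of the $i$-th visit is at least $i$. So for large $K_0$ these draws give $t\ge\zeta^2K'/9$. Take $M=5400/\zeta^3$. Then (5) and (6) give
$$\mathbb E\,x(\hat\pi^{K_0})\le2\zeta+o(1),\qquad\mathbb E\big[1-x(\hat\pi^K)\big]\le3\zeta+o(1).$$
By Markov's inequality, (4) fails with probability at most $16\zeta+o(1)<0.1$. ∎

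If the output is instead the certified policy of the last episode, the same proof applies without the uniform draw. In Step 1, the weight $1/M$ is replaced by $\prod_t(1-\alpha_t)\ge(3M)^{-4}$, where $t$ ranges over the visits to $(1,1)$ between the two outputs.
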